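# Optimal Convergence Rate of Multi-Agent Formation Maneuver Control with Symmetric Short-Range Matrix-Valued Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian-based formation control places a linear family of maneuvers in the kernel of a matrix-valued Laplacian. This paper determines the optimal order of the shape convergence rate for every such family. The Laplacian is symmetric and positive semi-definite, the agents fill a cube of $N^d$ cells with comparable occupancies, and the sensing range is fixed at five cells or more. The smallest condition number is then of order $N^\kappa$, where $\kappa\in\{2,3,4\}$ depends only on the family, and all three values occur. In the plane and in space, $\kappa=4$ if the family contains a rank-one matrix, and $\kappa=2$ otherwise. Thus non-uniform scaling has the same order as affine formation control, while planar similarity has the order of consensus. One auxiliary scalar per agent restores the consensus order for non-uniform scaling. The order-optimal weights are computed locally, and are updated locally when agents join or leave within the occupancy bounds.

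**Keywords:** Formation control, Matrix-valued Laplacian, Convergence rate, Open multi-agent systems.

## 1. Introduction

A formation in a cluttered environment must allow some changes of shape and correct all others. Linear controllers do this by making the allowed changes the kernel of a Laplacian. Consensus allows translations. Bearing Laplacians add uniform scaling (Zhao and Zelazo, 2017), complex Laplacians allow planar similarities (Lin et al., 2014), and stress matrices allow all affine maps (Lin et al., 2016; Zhao, 2018). He and Jing (2025) used matrix-valued weights to obtain non-uniform scaling with fewer leaders and links than affine control needs. They then kept the Laplacian positive semi-definite, with the correct kernel, under agent joining and other topology changes (He and Jing, 2026a,b).

These properties guarantee convergence, but they do not say how slow a large formation becomes. Scaling laws are known for consensus-type formations (Hao et al., 2011; Bamieh et al., 2012). For affine formations, fast weights can be found by numerical optimization, one configuration at a time (Xiao et al., 2022; Li et al., 2025). These results do not tell a designer which maneuvers cost speed, or whether local design is slower than centralized design.

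This paper answers both questions, up to constant factors, for symmetric short-range weights and agents that fill a cube (Assumption 1). Our contributions are the following.

1. For every linear maneuver family, the optimal condition number is of order $N^\kappa$, where $\kappa$ is determined by two semidefinite programs that do not involve the network. A local rule attains this order and keeps it under joining and leaving, as long as Assumption 1 holds (Theorem 1).
2. In dimension at most three, $\kappa=4$ if the family contains a rank-one matrix, and $\kappa=2$ otherwise (Theorem 2). In high dimensions this criterion fails, and $\kappa=3$ occurs (Theorem 3).
3. For planar similarity, every sum of positive semi-definite local blocks loses a factor of order $N^2$ (Proposition 1). For non-uniform scaling, one auxiliary scalar per agent gains that factor (Proposition 2).

The proofs borrow several ideas. Rank-one matrices are the classical obstruction to rigidity of gradients (Ball and James, 1987), and Smith (1970) proved Korn-type inequalities for general operators. Our construction adds an indefinite term to a positive energy, as in prestress stability (Connelly and Whiteley, 1996). That term is a weighted null Lagrangian (Ball et al., 1981), discretized by local fits as in Clément (1975). Theorem 3 uses a fractional counting device in the spirit of Grigoriev (2001).

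## 2. Preliminaries and Problem Statement

### 2.1 Notation and Graph Theory

We write $|\cdot|$ for the Euclidean norm of a vector or array, $|\cdot|_\infty$ for the maximum norm, and $\|L\|$ for the spectral norm. For a function $f$, let $\|f\|_U$ be its $L^2(U)$ norm, and let $\operatorname{Var}_U(f)$ be the minimum of $\|f-f_0\|_U^2$ over constants $f_0$. Sobolev spaces are denoted by $H^k$. For a cube $W$, $tW$ is the concentric cube that is $t$ times as wide.

Agent $i\in\{1,\dots,n\}$ has a nominal position $\tilde p_i\in\mathbb R^d$ and a state $p_i\in\mathbb R^m$. Usually $m=d$; taking $m>d$ allows auxiliary variables. The stacked state is $p$, and $[f]$ is the stack of the values $f(\tilde p_i)$ of a map $f:\mathbb R^d\to\mathbb R^m$. In the sensing graph of range $r\ge1$, agents $i$ and $j$ are neighbors if $|\tilde p_i-\tilde p_j|_\infty\le r$.

### 2.2 Formation Control with a Linear Maneuver Family

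A *maneuver family* is a linear subspace $\mathcal A\subseteq\mathbb R^{m\times d}$. Its maneuvers and its shape space are
$$\mathcal P=\{x\mapsto Ax+\tau: A\in\mathcal A,\ \tau\in\mathbb R^m\},\qquad \varPi=\{[\pi]:\pi\in\mathcal P\}.$$
Non-uniform scaling is the family $\{R\operatorname{diag}(s)R^\top:s\in\mathbb R^d\}$ for a fixed rotation $R$. We write $\mathbb Af$ for the orthogonal projection of the Jacobian $\nabla f$ onto $\mathcal A^\perp$.

A symmetric block matrix $L=[L_{ij}]$ is *$r$-admissible* if
$$L\succeq0,\qquad \ker L=\varPi,\qquad L_{ij}=0\ \text{ whenever }|\tilde p_i-\tilde p_j|_\infty>r .$$
Its block rows sum to zero, so the law $\dot p=-Lp$ uses only relative states of neighbors. The follower block $L_{ff}$ is positive definite whenever no nonzero $\pi\in\mathcal P$ vanishes at all leaders.

The distance from $p$ to $\varPi$ decays at the rate $\lambda_+(L)$, the smallest positive eigenvalue. At unit gain, the time constant is therefore
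$$\operatorname{cond}(L)=\|L\|/\lambda_+(L).$$

### 2.3 Problem Statement

**Assumption 1.** The nominal positions lie in $[0,N)^d$, where $N\ge5$ is an integer. Each of the $N^d$ half-open unit cells contains between $\mu$ and $K\mu$ agents, for given $\mu,K\ge1$.

No genericity is required. We set $\Omega=(0,N)^d$. Positive constants $c,C,C_0,C_1,\dots$ depend only on $\mathcal A$ and $K$, and $c,C$ may change from line to line.

**Problem 1 (Optimal Rate).** Under Assumption 1, find the order in $N$ of the smallest $\operatorname{cond}(L)$ among admissible Laplacians of fixed range. Attain this order with weights that are computed and updated locally.

## 3. Distributed Framework for Order-Optimal Convergence

We first define the exponent and prove the lower bound. We then use duality to obtain a local energy, and turn that energy into a Laplacian and a protocol.

### 3.1 The Maneuver Exponent

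**Definition 1.** A *certificate* is an $m\times m$ matrix polynomial on $\mathbb R^d\times\mathbb R^d$ of the form
$$X(x,y)=\sum_l u_l(x)u_l(y)^\top+\sum_l\big(\pi_l(x)w_l(y)^\top+w_l(x)\pi_l(y)^\top\big).\tag{1}$$
The sums are finite. The $u_l$ are homogeneous quadratic maps, not all zero. Each $\pi_l\in\mathcal P$ is constant or linear, and $w_l$ is homogeneous of degree $4-\deg\pi_l$.

The certificate has *order $k$* if, written in the variables $x$ and $z=x-y$, all its monomials have degree at least $k$ in $z$. The *maneuver exponent* $\kappa=\kappa(\mathcal A)$ is the largest order of a certificate.

The first sum in (1) is described by a positive semi-definite Gram matrix, which can be normalized to trace one. All other conditions are linear. The existence of a certificate of order 3, or of order 4, is thus a semidefinite feasibility problem.

**Lemma 1.** We have $\kappa\in\{2,3,4\}$. If $\mathcal A$ contains a rank-one matrix, then $\kappa=4$.

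*Proof.* The part of $X$ of bidegree $(2,2)$ is nonzero, so $\kappa\le4$. For any $a\ne0$, the polynomial $-(x_1^2-y_1^2)^2aa^\top$ is a certificate of order 2. If $0\neq a\xi^\top\in\mathcal A$, binomial expansion shows that $(\xi^\top x-\xi^\top y)^4aa^\top$ is a certificate of order 4. $\square$

**Lemma 2.** Under Assumption 1, every $r$-admissible $L$ satisfies $\operatorname{cond}(L)\ge c(N/r)^\kappa$.

*Proof.* Since $\operatorname{cond}(L)\ge1$, we may assume that $r\le N$ and that $N$ is large.

Fix a nonzero homogeneous quadratic map $u$. For $\pi\in\mathcal P$, let $M=\sup_\Omega|u-\pi|$. A second difference gives $M\ge cN^2$. Equivalence of norms on polynomials of degree at most two gives $|\nabla(u-\pi)|\le CM/N$ on $\Omega$. Hence $|u-\pi|\ge M/2$ on a subcube of side $cN$, which contains at least $cn$ agents. Therefore
$$\operatorname{dist}([u],\varPi)^2\ge cnN^4.\tag{2}$$

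Take a certificate of order $\kappa$. Since $L[\pi_l]=0$,
$$\sum_l[u_l]^\top L[u_l]=\sum_{i,j}\operatorname{tr}\big(L_{ij}^\top X(\tilde p_i,\tilde p_j)\big).$$
Each entry of $X$ is a combination of monomials $x^\alpha z^\beta$ with $|\alpha|+|\beta|=4$ and $|\beta|\ge\kappa$. Fix $\theta\in C_c^\infty(\mathbb R^d)$ equal to one on $[-1,1]^d$. Where $L_{ij}\neq0$, we may replace $z^\beta$ by
$$z^\beta\theta(z/r)=r^{|\beta|}\int g_\beta(\xi)\,e^{\mathrm i\xi^\top x/r}e^{-\mathrm i\xi^\top y/r}\,d\xi,$$
where $g_\beta$ is a fixed integrable function.

For each $\xi$, the sum over $i,j$ pairs $L$ with two vectors of norms at most $N^{|\alpha|}\sqrt n$ and $\sqrt n$. Thus
$$\sum_l[u_l]^\top L[u_l]\le C\|L\|\,nN^{4-\kappa}r^\kappa.\tag{3}$$
By (2), the left side is at least $c\lambda_+(L)nN^4$. $\square$

### 3.2 Indefinite Local Energies

The absence of a certificate of higher order yields the energy that we need.

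**Lemma 3.** If $\kappa\le3$, there is a symmetric bilinear differential expression with constant coefficients,
$$B(v,w)=B_2(\nabla^2v,\nabla^2w)+B_1(\mathbb Av,\nabla^3w)+B_1(\mathbb Aw,\nabla^3v),\tag{4}$$
in which $B_2$ is positive definite, such that
$$B(v,w)=\sum_{|\alpha|=4-\kappa}\partial^\alpha B^\alpha(v,w).\tag{5}$$
Here each $B^\alpha$ is a bilinear expression of total order $\kappa$ with constant coefficients.

*Proof.* Work in the space of homogeneous quartic matrix polynomials with $X(y,x)^\top=X(x,y)$. The first sums in (1) whose Gram matrix has trace one form a compact convex set. Consider the subspace spanned by the second sums in (1) and by the polynomials that vanish to order $\kappa+1$ on $x=y$. By the definition of $\kappa$, this subspace misses the convex set. Hence some linear functional $\Lambda$ vanishes on the subspace and is positive on the set.

Extend $\Lambda$ to all homogeneous quartic matrix polynomials by symmetrizing its argument. Write $\Lambda(X)=\sum_{j,k}\lambda_{jk}(\partial_x,\partial_y)X_{jk}$ with quartic forms $\lambda_{jk}$, and define
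$$B(v,w)(x)=\sum_{j,k}\lambda_{jk}(\partial_x,\partial_y)\big(v_j(x)w_k(y)\big)\Big|_{y=x}.$$

The functional $\Lambda$ vanishes on the products $\pi_l(x)w_l(y)^\top$ allowed in (1). So $B$ has no term with $v$ undifferentiated, and it depends on $\nabla v$ only through $\mathbb Av$. With symmetry, this gives (4). Positivity of $\Lambda$ on $u(x)u(y)^\top$ gives $B_2\succ0$.

In the coordinates $(x,z)$, each $\lambda_{jk}$ annihilates $x^\alpha z^\beta$ when $|\beta|>\kappa$. Each of its terms therefore contains at least $4-\kappa$ derivatives in $x$ at fixed $z$. These derivatives commute with restriction to $z=0$, which proves (5). $\square$

By (5), $B(v,v)$ integrates to zero for compactly supported $v$. It becomes useful once it is multiplied by a weight. Let $W_0$ be the unit cube centered at the origin, and fix $\psi\in C_c^\infty(3W_0)$ with $0\le\psi\le1$ and $\psi=1$ on $2W_0$.

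**Lemma 4.** If $\kappa\le3$, every $v$ that is smooth on the closure of $5W_0$ satisfies
$$\int\psi^2B(v,v)+C\|\mathbb Av\|_{5W_0}\|\mathbb Av\|_{H^{\kappa-2}(5W_0)}\ \ge\ c\operatorname{Var}_{2W_0}(\nabla v).$$

*Proof.* Write $\mathbb A=\sigma(\partial)$, where $\sigma(\xi)a$ is the projection of $a\xi^\top$ onto $\mathcal A^\perp$. By Lemma 1, $\mathcal A$ has no rank-one element, so $\sigma(\xi)^\top\sigma(\xi)\succeq c|\xi|^2I$ for real $\xi$. Plancherel's theorem gives
$$\|\nabla f\|_{\mathbb R^d}\le C\|\mathbb Af\|_{\mathbb R^d}\qquad(f\in C_c^\infty).\tag{6}$$
Put $\eta=\|\mathbb Av\|_{5W_0}$ and $\eta'=\|\mathbb Av\|_{H^{\kappa-2}(5W_0)}\ge\eta$.

**Step 1: Splitting $v$.** Let $f$ be $\mathbb Av$ times a cutoff in $C_c^\infty(5W_0)$ that equals one on $4W_0$. Regard $5W_0$ as a torus, and solve $\mathbb A^*\mathbb Ah=\mathbb A^*f$ by Fourier series, with $h$ of mean zero. Here $\mathbb A^*$ is the formal adjoint. Then
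$$\|h\|_{H^1}\le C\eta,\qquad \|h\|_{H^{\kappa-1}}\le C\eta'.$$

The difference $w=v-h$ satisfies $\mathbb A^*\mathbb Aw=0$ on $4W_0$. The entries of $g=\mathbb Aw$ thus solve the scalar elliptic equation $\det(\mathbb A^*\mathbb A)g=0$ there. The interior estimate for elliptic equations with constant coefficients gives
$$\|g\|_{C^2(3W_0)}\le C\|g\|_{4W_0}\le C\eta.$$

Let $M=\|\psi\nabla^2w\|_{3W_0}$. Apply (6) to each $\psi^2\partial_j\partial_kw$, and use $|\nabla(\psi^2)|\le C\psi$. This yields
$$\|\nabla(\psi^2\nabla^2w)\|_{3W_0}+\|\psi^2\nabla^3w\|_{3W_0}\le C(\eta+M).\tag{7}$$

**Step 2: Estimating the three terms.** By (4) and (7),
$$\int\psi^2B(w,w)\ge cM^2-C\eta(\eta+M).$$
In $B(w,h)$, integrate $B_2(\nabla^2w,\nabla^2h)$ by parts once and $B_1(g,\nabla^3h)$ twice, so that only $\nabla h$ remains. Then (7) gives
$$\Big|\int\psi^2B(w,h)\Big|\le C\eta(\eta+M).$$
For $B(h,h)$, use (5) to move $4-\kappa$ derivatives onto $\psi^2$. Integrate once more in the terms that contain $\nabla^\kappa h$. This gives
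$$\Big|\int\psi^2B(h,h)\Big|\le C\|h\|_{H^1}\|h\|_{H^{\kappa-1}}\le C\eta\eta'.$$

Young's inequality now yields $\int\psi^2B(v,v)\ge cM^2-C\eta\eta'$. The Poincaré inequality gives $\operatorname{Var}_{2W_0}(\nabla v)\le C(M^2+\eta^2)$, and the claim follows. $\square$

To pass to $\Omega$, we use two classical facts. Let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$.

- *Whitney decomposition* (Stein, 1970, Ch. VI, after a fixed number of subdivisions). The set $\Omega$ is a union of cubes $W$ with disjoint interiors. The cubes $5W$ lie in $\Omega$ and have bounded overlap, and $\delta$ is comparable on $5W$ to the side $\ell_W$. There is a smooth partition of unity $\omega_W$, supported in $2W$, with $|\nabla\omega_W|\le C/\ell_W$.
- *Weighted Poincaré inequality* (Boas and Straube, 1988). On a bounded Lipschitz domain, $\operatorname{Var}_\Omega(f)\le C\|\delta\nabla f\|_\Omega^2$. For cubes, scaling shows that $C$ does not depend on $N$.

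Write $\rho_U(v)=\|\mathbb Av\|_U^2+\|\nabla^2v\|_U^2$, and set $B=0$ if $\kappa=4$.

**Lemma 5.** There are a constant $C_1$ and a weight $\phi\in C_c^\infty(\Omega)$, with $|\nabla^{4-\kappa}\phi|\le C$, such that every smooth $v$ on $\overline\Omega$ satisfies
$$\int\phi B(v,v)+C_1\rho_\Omega(v)\ \ge\ cN^{2-\kappa}\min_{A\in\mathcal A}\|\nabla v-A\|_\Omega^2 .$$

*Proof.* Projecting the mean of $\nabla v$ onto $\mathcal A$ shows that the minimum is at most $\operatorname{Var}_\Omega(\nabla v)+\|\mathbb Av\|_\Omega^2$. It therefore suffices to bound the variance. If $\kappa=4$, take $\phi=0$ and use the Poincaré inequality.

Let $\kappa\le3$. Let $\psi_W$ be $\psi$ translated and scaled to $W$, and set
$$\phi=N^{2-\kappa}\sum_{\ell_W\ge1}\ell_W^2\psi_W^2 .$$
The derivatives of order $4-\kappa$ of each term are at most $C(\ell_W/N)^{\kappa-2}\le C$.

For $\ell_W\ge1$, rescaling Lemma 4 gives
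$$\ell_W^2\int\psi_W^2B(v,v)+C\ell_W^{\kappa-2}\rho_{5W}(v)\ge c\operatorname{Var}_{2W}(\nabla v).$$
For $\ell_W<1$, the Poincaré inequality gives $\rho_{5W}(v)\ge c\operatorname{Var}_{2W}(\nabla v)$. Summing over $W$,
$$\int\phi B(v,v)+C\rho_\Omega(v)\ge cN^{2-\kappa}\sum_W\operatorname{Var}_{2W}(\nabla v).$$

Finally, let $f=\nabla v$, let $f_W$ be its mean on $2W$, and let $\bar f=\sum\omega_Wf_W$. Then $f-\bar f=\sum\omega_W(f-f_W)$ and $\nabla\bar f=\sum(f_W-f)\otimes\nabla\omega_W$. Hence
$$\operatorname{Var}_\Omega(f)\le2\|f-\bar f\|_\Omega^2+C\|\delta\nabla\bar f\|_\Omega^2\le C\sum_W\operatorname{Var}_{2W}(f).\qquad\square$$

### 3.3 Positive Semi-Definite Laplacian Construction

For $\gamma\in\{0,\dots,N-4\}^d$, call $Q_\gamma=\gamma+[0,4)^d$ a *patch*. Write $\gamma\sim\gamma'$ if $|\gamma-\gamma'|_\infty\le1$. Given $p$, let $\pi_\gamma\in\mathcal P$ be the least-squares fit to the states in $Q_\gamma$, and set
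$$\mathcal E_\gamma(p)=\sum_{\tilde p_i\in Q_\gamma}|p_i-\pi_\gamma(\tilde p_i)|^2,\qquad \mathcal E(p)=\sum_\gamma\mathcal E_\gamma(p).$$

On $[0,N]$, take a smooth partition of unity $\chi_0,\dots,\chi_{N-4}$ that passes from $\chi_k$ to $\chi_{k+1}$ inside $(k+2,k+3)$ with a fixed profile. Define
$$\chi_\gamma(x)=\prod_l\chi_{\gamma_l}(x_l),\qquad Jp=\sum_\gamma\chi_\gamma\pi_\gamma.$$
The supports of $\chi_\gamma$ and $\chi_{\gamma'}$ meet only if $\gamma\sim\gamma'$.

**Lemma 6.** Under Assumption 1, $J$ is linear and $J[\pi]=\pi$ for $\pi\in\mathcal P$. Moreover,
$$\mu\|Jp\|_{H^3(\Omega)}^2\le C|p|^2,\qquad \mu\rho_\Omega(Jp)\le C_2\mathcal E(p),\tag{8}$$
$$\sum_{\tilde p_i\in Q_\gamma}|p_i|^2\le C\mu\|Jp\|^2_{Q_\gamma}+C\sum_{|\gamma'-\gamma|_\infty\le2}\mathcal E_{\gamma'}(p).\tag{9}$$

*Proof.* Let $Q$ be a cube of $3^d$ or $4^d$ cells, and let $f$ be a scalar affine function. Choose two opposite corner cells according to the signs of the entries of $\nabla f$. The values of $f$ at any two points, one from each of these cells, differ by at least $|\nabla f|$. Each cell contains an agent at which $f^2$ is at most its average over the agents of that cell. Hence
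$$c\mu\sup_Q|f|^2\le\sum_{\tilde p_i\in Q}|f(\tilde p_i)|^2\le C\mu\sup_Q|f|^2.\tag{10}$$

So $\pi_\gamma$ is unique, depends linearly on $p$, and reproduces $\mathcal P$. Also $\mu\sup_{Q_\gamma}|\pi_\gamma|^2\le C\sum_{\tilde p_i\in Q_\gamma}|p_i|^2$, which gives the first bound in (8).

If $\gamma\sim\gamma'$, the two patches share a cube of $3^d$ cells. Then (10) gives $\mu\sup_{Q_\gamma}|\pi_\gamma-\pi_{\gamma'}|^2\le C(\mathcal E_\gamma+\mathcal E_{\gamma'})$. On $Q_\gamma$ we have
$$Jp-\pi_\gamma=\sum_{|\gamma'-\gamma|_\infty\le2}\chi_{\gamma'}(\pi_{\gamma'}-\pi_\gamma),$$
and therefore
$$\mu\|Jp-\pi_\gamma\|^2_{H^2(Q_\gamma)}\le C\sum_{|\gamma'-\gamma|_\infty\le2}\mathcal E_{\gamma'}.$$
Since $\mathbb A\pi_\gamma=0$ and $\nabla^2\pi_\gamma=0$, the second bound in (8) follows. The same estimate, with (10) applied to $\pi_\gamma$, gives (9). $\square$

With $C_0=C_1C_2+1$, define the symmetric matrix $L^\star$ by
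$$p^\top L^\star p=C_0\,\mathcal E(p)+\mu\int\phi\,B(Jp,Jp).\tag{11}$$

**Theorem 1.** *Let $\mathcal A\subseteq\mathbb R^{m\times d}$ be any maneuver family, and let Assumption 1 hold.*

1. *Every $r$-admissible Laplacian satisfies $\operatorname{cond}(L)\ge c(N/r)^{\kappa(\mathcal A)}$.*
2. *The matrix $L^\star$ is $5$-admissible, with $\|L^\star\|\le C$ and $\lambda_+(L^\star)\ge cN^{-\kappa(\mathcal A)}$.*
3. *Given $\mathcal A,N,\mu,K$, block row $i$ of $L^\star$ depends only on the nominal positions within $|\cdot|_\infty$-distance $5$ of $\tilde p_i$.*

*In particular, for every fixed $r\ge5$, the optimal condition number is $\Theta(N^{\kappa(\mathcal A)})$.*

*Proof.* Part 1 is Lemma 2. To prove the rest, expand (11) as
$$p^\top L^\star p=C_0\sum_\gamma\mathcal E_\gamma(p)+\mu\sum_{\gamma\sim\gamma'}\int\phi\,B(\chi_\gamma\pi_\gamma,\chi_{\gamma'}\pi_{\gamma'}).\tag{12}$$
Each term involves only the agents in one cube of side five. This proves the range condition and part 3.

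Next we bound the norm. We have $\mathcal E(p)\le4^d|p|^2$. By (5), we can move $4-\kappa$ derivatives onto $\phi$, where they are bounded. The second term of (11) is then at most $C\mu\|Jp\|_{H^3}^2\le C|p|^2$ in absolute value. Hence $\|L^\star\|\le C$.

For $\pi\in\mathcal P$, all fitting residuals of $[\pi]$ vanish, and $B(\pi,\cdot)=0$ by (4). Thus $\varPi\subseteq\ker L^\star$.

Finally, fix $p$. Let $A$ attain the minimum in Lemma 5 for $v=Jp$. Choose $\pi(x)=Ax+\tau$ so that $Jp-\pi$ has mean zero, and put $q=p-[\pi]$. Then $Jq=Jp-\pi$ and $\mathcal E(q)=\mathcal E(p)$. Lemma 5 and (8) give
$$p^\top L^\star p\ge\mathcal E(q)+c\mu N^{2-\kappa}\|\nabla Jq\|_\Omega^2.\tag{13}$$
Summing (9) for $q$ and using the Poincaré inequality, we obtain
$$\operatorname{dist}(p,\varPi)^2\le|q|^2\le C\mathcal E(q)+C\mu N^2\|\nabla Jq\|_\Omega^2\le CN^\kappa\,p^\top L^\star p .$$
So $L^\star\succeq0$, $\ker L^\star=\varPi$ and $\lambda_+(L^\star)\ge cN^{-\kappa}$. $\square$

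**Remark 1.** Part 1 also covers centrally optimized weights of range $r$. Switching does not help either. Let $\dot e=-L(t)e$, where each $L(t)$ is $r$-admissible and has norm at most one. Let $e(0)$ be the component orthogonal to $\varPi$ of some nonzero $[u_l]$. For large $N$ and $r\le N$, (2) and (3) give $e(0)^\top L(t)e(0)\le C(r/N)^\kappa|e(0)|^2$. Also $\int_0^T e^\top Le\,dt\le|e(0)|^2/2$. By the Cauchy–Schwarz inequality,
$$|e(0)^\top(e(T)-e(0))|\le C\sqrt{T(r/N)^\kappa}\,|e(0)|^2 .$$
Halving the error therefore takes time at least $c(N/r)^\kappa$.

### 3.4 Distributed Agent Joining and Leaving Protocol

The data $B,\phi,\chi_\gamma,C_0$ do not depend on which agents are present. Part 3 of Theorem 1 therefore gives the following protocol.

**Algorithm 1 (Distributed Laplacian Update).**

*Require:* Agent $v$ joins or leaves, and Assumption 1 still holds with the same $N,\mu,K$.

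1. The event and $\tilde p_v$ are announced to the agents within distance five.
2. These agents recompute the least-squares maps of the at most $4^d$ patches that contain $\tilde p_v$.
3. Each of them replaces, in its own block row, the terms of (12) that involve those patches.

*Ensure:* The new Laplacian satisfies Theorem 1 with the same constants.

**Remark 2.** The result does not depend on the history of events, so the bounds do not deteriorate over time. The protocol of He and Jing (2026a) needs only two new links and no occupancy assumption, but gives no rate. Algorithm 1 may use all links in range, and it requires the agents to know the region and their nominal positions in it.

## 4. Determination of the Maneuver Exponent

### 4.1 Formations in the Plane and in Space

**Lemma 7.** Let $X$ be a certificate of order at least 3. Then $\mathbb A$ annihilates every $u_l$ and every column of $X(\cdot,y)$. Moreover, there are a homogeneous quartic map $g$ and an index $j$ such that
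$$\mathbb Ag=0,\qquad g_j\ne0,\qquad q(\partial)^2g_j\ge0\ \text{ for every quadratic form }q.\tag{14}$$

*Proof.* Apply $\mathbb A$ to the columns of $X$ in $x$ and to its rows in $y$. The result is $\sum_l\mathbb Au_l(x)\otimes\mathbb Au_l(y)$, and it vanishes on $x=y$. Hence $\mathbb Au_l=0$.

Applying $\mathbb A$ in $x$ alone now gives $\sum_l\mathbb Aw_l(x)\otimes\pi_l(y)$. This is affine in $y$ and vanishes to second order at $y=x$, so it is zero.

Choose $j$ such that some component $u_{l,j}$ is nonzero, and let $g$ be column $j$ of $X(\cdot,0)$. The entry $X_{jj}$ is symmetric in $x$ and $y$, so it is even in $z$ in the coordinates $(x+y,z)$. Since it vanishes to order 3, it vanishes to order 4, and $X_{jj}=g_j(x-y)$. Applying $q(\partial_x)q(\partial_y)$ gives $q(\partial)^2g_j=\sum_l(q(\partial)u_{l,j})^2$, which proves (14). $\square$

**Theorem 2.** *Let $m,d\le3$. Then $\kappa(\mathcal A)=4$ if $\mathcal A$ contains a rank-one matrix, and $\kappa(\mathcal A)=2$ otherwise.*

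*Proof.* By Lemma 1, it suffices to rule out $\kappa\ge3$ when $\mathcal A$ has no rank-one element. Padding with zero rows and columns preserves certificates and ranks, so let $m=d=3$.

Take $g$ and $j$ from (14). For quartic forms $f$ in $\mathcal R=\mathbb R[\xi_1,\xi_2,\xi_3]$, put $\lambda_k(f)=f(\partial)g_k$. Then $\lambda_j(q^2)\ge0$ for all quadratic forms $q$. We show that $\lambda_j=0$, which contradicts $g_j\ne0$.

The symbol $\sigma(\xi)$ of $\mathbb A$ is a $9\times3$ matrix of linear forms, and it has rank three at every real $\xi\ne0$. Below, "the minors" are its $3\times3$ minors. By Cramer's rule, $f(\partial)g_j=0$ for each minor $f$.

**Case 1: The minors have a nonconstant common factor.** Their greatest common divisor has no nonzero real root, so it has even degree. It is therefore a definite quadratic form. Up to sign it equals $t_1^2+t_2^2+t_3^2$, where the $t_k$ are a basis of the linear forms.

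The linear cofactors have no common nonzero real root, so they span all linear forms. Hence $\sum_{k,l}(t_kt_l)^2$ lies in the ideal of the minors, and $\lambda_j$ vanishes on it. The positive semi-definite form $q\mapsto\lambda_j(q^2)$ thus vanishes on a basis. It is therefore zero, and $\lambda_j=0$.

**Case 2: The minors are coprime.** Then $\sigma$ loses rank at only finitely many points of $\mathbb{CP}^2$. At any other point $\xi$, the $4\times9$ matrices $T$ with $\operatorname{rank}T\sigma(\xi)<3$ form a variety of codimension two. Counting dimensions, we find a real $T$ for which $T\sigma$ loses rank at only finitely many points.

Let $\mathcal I$ be the ideal of the four maximal minors of $T\sigma$. It has height at least two. Under this condition, the Hilbert–Burch theorem (Eisenbud, 1995, Theorem 20.15) gives an exact sequence
$$0\to\mathcal R(-4)^3\to\mathcal R(-3)^4\to\mathcal R\to\mathcal R/\mathcal I\to0 .$$
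The graded pieces of $\mathcal R/\mathcal I$ thus have dimensions $1,3,6,6,\dots$. By the Auslander–Buchsbaum formula, $\mathcal R/\mathcal I$ has positive depth, so some linear form $t$ is a nonzerodivisor on it. Consequently, each piece of degree at least two maps bijectively onto the algebra $\mathcal Q=\mathcal R/(\mathcal I,t-1)$.

We use this bijection in three degrees.

- In degree four, it makes each $\lambda_k$ a functional on $\mathcal Q$.
- In degree two, it shows that $\lambda_j$ is nonnegative on all squares in $\mathcal Q$.
- In degree three, it turns $\mathbb Ag=0$ into $\sum_k\lambda_k(\sigma_{lk}f)=0$ for all rows $l$ and all $f\in\mathcal Q$.

By the last identity and Cramer's rule, $\lambda_j$ vanishes on the ideal that the minors of $\sigma$ generate in $\mathcal Q$. Let $\mathcal Q'$ be the quotient by this ideal.

The algebra $\mathcal Q'$ has no homomorphism onto $\mathbb R$, since one would give a nonzero real root of all minors. So $\mathcal Q'$ is a finite product of Artinian local algebras with residue field $\mathbb C$. By Hensel's lemma it contains an element $\iota$ with $\iota^2=-1$. Both $\lambda_j(f^2)$ and $\lambda_j((\iota f)^2)=-\lambda_j(f^2)$ are then nonnegative. Squares span $\mathcal Q'$, so $\lambda_j=0$. $\square$

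### 4.2 Formations in Higher Dimensions

**Theorem 3.** *In $\mathbb R^{48\times4}$, and also in $\mathbb R^{48\times48}$, there is a maneuver family with $\kappa=3$, and there is one with $\kappa=4$ that contains no rank-one matrix.*

*Proof.* Appending zero columns does not change $\kappa$. Indeed, certificates extend trivially, and by Lemma 7 those of order at least 3 restrict to certificates in the original variables. So it suffices to take $d=4$.

**Step 1: The families.** Let $\mathcal H_k$ be the space of complex forms of degree $k$ in $(t_1,t_2)$. Give $\bigoplus_k\mathcal H_k$ the inner product, antilinear in its first argument, for which $\partial_{t_l}$ is adjoint to multiplication by $t_l$. Identify $\xi\in\mathbb R^4$ with $(\zeta_1,\zeta_2)\in\mathbb C^2$, and put
$$a=\zeta_1\partial_{t_1}+\zeta_2\partial_{t_2},\qquad b=\bar\zeta_1\partial_{t_2}-\bar\zeta_2\partial_{t_1}.$$
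Then $aa^*-a^*a=bb^*-b^*b=|\xi|^2$, and $a,a^*$ commute with $b,b^*$.

For $|\xi|=1$, the normalized vectors $\epsilon_j\propto a^{*(5-j)}b^{*j}1$, $0\le j\le5$, form an orthonormal basis of $\mathcal H_5$. They satisfy $b^*b\,\epsilon_j=j\epsilon_j$ and $a^*a\,\epsilon_j=(5-j)\epsilon_j$. For $\nu\in\{3/2,5/2\}$, the operator $H=b^*b-\nu|\xi|^2$ is therefore invertible on $\mathcal H_5$ whenever $\xi\ne0$.

Let $\mathcal F_k$ be the space of $\mathcal H_5$-valued forms of degree $k$ in $\xi$, and write $\hat x=x^\top\xi$ for $x\in\mathbb R^4$. Identify $\mathbb R^{48}$ with the real dual of $\mathcal F_1$. A $48\times4$ matrix is then a real bilinear form on $\mathcal F_1\times\mathbb R^4$. Define
$$\mathcal A_\nu=\{(f,x)\mapsto\ell(\hat xf):\ \ell:\mathcal F_2\to\mathbb R\text{ is real-linear},\ \ell(H\mathcal F_0)=0\}.$$

Suppose that $\ell(\hat xf)=\ell_1(f)\,x^\top\eta$ with $\eta\neq0$. The symmetry of $\ell(\hat x\hat yh)$ in $x$ and $y$ forces $\ell(F)=\ell_0(F(\eta))$ for some functional $\ell_0$. Since $H(\eta)$ is invertible, $\ell_0=0$. So $\mathcal A_\nu$ has no rank-one element.

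**Step 2: A Hermitian form.** For $h\in\mathcal H_k$, Euler's identity gives
$$\begin{aligned}(k+1)\zeta_1h&=a(t_1h)+b^*\partial_{t_2}h,&(k+1)\zeta_2h&=a(t_2h)-b^*\partial_{t_1}h,\\(k+1)\bar\zeta_1h&=a^*\partial_{t_1}h+b(t_2h),&(k+1)\bar\zeta_2h&=a^*\partial_{t_2}h-b(t_1h).\end{aligned}$$
By induction, $\mathcal F_k$ is spanned by elements $wh$, where $w$ is a word of length $k$ in $a,b,a^*,b^*$, and $h$ is a form in $t$ that does not depend on $\xi$.

Let $\beta_j(F,G)$ be the average of $\langle F,\epsilon_j\rangle\langle\epsilon_j,G\rangle$ over $|\xi|=1$. On this sphere, $a$, $b$ and $\epsilon_j$ arise from their values at $\zeta=(1,0)$ by the action of $\mathrm{SU}(2)$, which is irreducible on each $\mathcal H_k$. Schur orthogonality gives
$$\beta_j(wh,w'h')=\frac{\langle h,h'\rangle}{1+\deg h}\,\langle w'^*\epsilon_j,w^*\epsilon_j\rangle .$$

By the commutation relations, $w^*\epsilon_j=q_w(j)\,S_w\epsilon_j$. Here $q_w$ is a real polynomial, and $S_w$ is a power of $a$ or $a^*$ times a power of $b$ or $b^*$. The last factor above is zero if $S_w\ne S_{w'}$, and otherwise equals $q_w(j)q_{w'}(j)|S_w\epsilon_j|^2$. In $|S_w\epsilon_j|^2$:

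- $b^k$ contributes the factor $j(j-1)\cdots(j-k+1)$;
- $b^{*k}$ contributes the factor $(j+1)\cdots(j+k)$;
- $a^k$ and $a^{*k}$ contribute the same factors with $5-j$ in place of $j$.

Thus $\beta_j(F,G)$ is a polynomial in $j$ of degree at most $(\deg F+\deg G)/2$. For $\deg F+\deg G\le6$, let $\beta_\nu$ be its value at $j=\nu$. By interpolation, $\beta_\nu$ is a fixed real combination of $\beta_0,\dots,\beta_3$. Since $\beta_j(HF,G)=(j-\nu)\beta_j(F,G)$, we have $\beta_\nu(HF,G)=0$ when $\deg F+\deg G=4$.

For words of length three, all the listed factors are positive at $j=5/2$. So $\beta_{5/2}$ is positive semi-definite and nonzero on $\mathcal F_3$. At $j=3/2$, the only negative factor comes from $w=b^{*3}$.

Let $D=\sum_l(\zeta_l\partial_{\zeta_l}-\bar\zeta_l\partial_{\bar\zeta_l})$. It commutes with $H$. Its eigenspaces are $\beta_j$-orthogonal, because $b^*b$ is invariant under $\zeta\mapsto e^{\mathrm i\theta}\zeta$. Each $wh\in\mathcal F_3$ is an eigenvector with eigenvalue at most 3, and $b^{*3}h$ has eigenvalue 3. Set
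$$\beta(F,G)=\begin{cases}\beta_{5/2}(F,G),&\nu=5/2,\\ \beta_{3/2}((3-D)F,G),&\nu=3/2.\end{cases}$$
In both cases, $\beta$ is Hermitian, satisfies $\beta(HF,G)=0$, and is positive semi-definite and nonzero on $\mathcal F_3$.

**Step 3: The certificates.** Define a matrix, viewed as a bilinear form in $f,g\in\mathcal F_1$, by
$$X(x,y)(f,g)=\sum_{k=0}^4(-1)^k\binom4k\operatorname{Re}\beta(\hat x^kf,\hat y^{4-k}g).$$
The term $k=2$ gives the first sum in (1). The terms $k=0,1$ have columns in $\mathcal P$, and the terms $k=4,3$ are their transposes with $x$ and $y$ exchanged. So $X$ is a certificate.

For $\nu=5/2$, the integrand over the sphere is divisible by $(\hat x-\hat y)^4$. Hence $\kappa(\mathcal A_{5/2})=4$. For $\nu=3/2$, the product rule for $D$ shows that it is divisible by $(\hat x-\hat y)^3$. Hence $\kappa(\mathcal A_{3/2})\ge3$.

**Step 4: No certificate of order 4 for $\nu=3/2$.** Such a certificate would have the form $X=Y(x-y)$ with $Y=Y^\top$. For $f,g\in\mathcal F_1$ and a real quartic form $q$, consider the number $q(\partial)Y(f,g)$.

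By Lemma 7, the Jacobian of each column of $Y$ takes values in $\mathcal A_\nu$. So this number is unchanged when a real linear factor of $q$ is exchanged with one of $f$ or of $g$. Viewing $\mathcal H_5$ as $\mathbb R^{12}$, we may therefore write it as $\Lambda(qfg^\top)$, where $\Lambda$ is a linear functional on matrices of sextic forms. For the same reason, $\Lambda(HZ)=0$ for every matrix $Z$ of quartic forms.

If $F=\sum_kq_kf_k\in\mathcal F_3$, with real quadratic forms $q_k$ and $f_k\in\mathcal F_1$, then (1) gives
$$\Lambda(FF^\top)=\sum_l\Big(\sum_kq_k(\partial)u_l(f_k)\Big)^2.\tag{15}$$
Now $b^{*3}b^3=b^*b\,(b^*b-|\xi|^2)(b^*b-2|\xi|^2)$, and $\nu(\nu-1)(\nu-2)=-3/8$. Hence
$$\Lambda\big(b^{*3}b^3+\tfrac38|\xi|^6I\big)=0 .$$
The argument of $\Lambda$ is a sum of matrices $FF^\top$ in which the vectors $F$ span $\mathcal F_3$. By (15), all $u_l$ vanish, a contradiction. Thus $\kappa(\mathcal A_{3/2})=3$. $\square$

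## 5. Examples

Under Assumption 1, with fixed $r\ge5$ and $m=d\in\{2,3\}$, Theorems 1 and 2 give the following orders.

| Maneuvers | Family $\mathcal A$ | Optimal condition number |
|---|---|---|
| Translation | $\{0\}$ | $\Theta(N^2)$ |
| Uniform scaling | $\mathbb RI_d$ | $\Theta(N^2)$ |
| Planar similarity | $\mathbb C\subset\mathbb R^{2\times2}$ | $\Theta(N^2)$ |
| Non-uniform scaling | $\{R\operatorname{diag}(s)R^\top\}$ | $\Theta(N^4)$ |
| Affine | $\mathbb R^{d\times d}$ | $\Theta(N^4)$ |

### 5.1 Planar Similarity Formation

He and Jing (2026a) preserve $L\succeq0$ by adding positive semi-definite local blocks. For some families, no design of this type is order-optimal.

**Proposition 1.** Let Assumption 1 hold, and suppose that $\mathbb Au=0$ for some nonzero homogeneous quadratic map $u$. Let $L$ be $r$-admissible and a sum of positive semi-definite matrices, each supported on a set of agents of $|\cdot|_\infty$-diameter at most $r$. Then $\operatorname{cond}(L)\ge c(N/r)^4$.

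*Proof.* We may assume that $N$ is large. Assign each summand to a point $y\in r\mathbb Z^d$ within distance $r$ of one of its agents, and let $L_y$ be the sum of those assigned to $y$. Then $0\preceq L_y\preceq L$, so $L_y$ annihilates $\varPi$. It involves only the $n_y$ agents within distance $2r$ of $y$.

Since $\nabla u(y)\in\mathcal A$, we have $u-u(\cdot-y)\in\mathcal P$. Hence $[u]^\top L_y[u]\le C\|L\|r^4n_y$. Since $\sum_yn_y\le Cn$, the claim follows from (2). $\square$

For planar similarity, take $u(x)=(x_1+\mathrm ix_2)^2$. Positive semi-definite local blocks then give order at least $N^4$, whereas $L^\star$ gives $N^2$.

In this case one can take
$$B(v,v)=|\nabla^2v|^2-|\Delta v|^2+2\Delta|\mathbb Av|^2 ,$$
where $\Delta$ is the Laplace operator. Indeed, $4|\nabla\mathbb Av|^2\ge|\Delta v|^2$ gives (4) with $B_2\succ0$, and (5) follows from
$$|\nabla^2v|^2-|\Delta v|^2=\Delta|\nabla v|^2-\sum_{j,k}\partial_j\partial_k(\partial_jv^\top\partial_kv).$$

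### 5.2 Non-Uniform Scaling with One Auxiliary Variable

No choice of admissible weights removes the order $N^4$ for non-uniform scaling, but a slightly larger state does. Give each agent one more scalar, whose relative values its neighbors can obtain. For the scaling vector $s$, let the target of this scalar be
$$\sum_{l=1}^ds_l\,(R^\top\tilde p_i)_{l+1}+\tau_{d+1},$$
with the index $l+1$ taken modulo $d$. This defines a family $\hat{\mathcal A}\subset\mathbb R^{(d+1)\times d}$ with the same position maneuvers as before.

**Proposition 2.** For every $d\ge2$, $\kappa(\hat{\mathcal A})=2$.

*Proof.* Linear changes of coordinates preserve certificates, so let $R=I_d$. A homogeneous quartic solution of $\mathbb Ag=0$ satisfies $g_l=c_lx_l^4$ and $\partial_{l+1}g_{d+1}=4c_lx_l^3$ for $l\le d$. Equality of mixed derivatives gives $12c_lx_l^2=\partial_{l+1}(4c_{l-1}x_{l-1}^3)$. The right side does not involve $x_l$, so $c_l=0$. Thus $g=0$, and Lemma 7 gives $\kappa=2$. $\square$

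In the plane and in space, part of this gain remains under leader-follower control.

**Corollary 1.** Let $d\in\{2,3\}$, and let Assumption 1 hold with $\mu=1$. Let agents 1 and 2 be the leaders, and let every entry of $R^\top(\tilde p_1-\tilde p_2)$ have absolute value at least $\varepsilon N$, where $\varepsilon>0$. Here constants may also depend on $\varepsilon$ and $r$.

1. For non-uniform scaling, every $r$-admissible $L$ satisfies $\lambda_{\min}(L_{ff})\le C\|L\|\,n^{-4/d}$.
2. For $\hat{\mathcal A}$, we have $\|L^\star\|\le C$. Moreover, $\lambda_{\min}(L^\star_{ff})\ge c/(n\log n)$ if $d=2$, and $\lambda_{\min}(L^\star_{ff})\ge c/n$ if $d=3$.

*Proof.* In part 1, $\dim\varPi=2d$, and $L_{ff}$ omits $2d$ rows and columns. Interlacing gives $\lambda_{\min}(L_{ff})\le\lambda_+(L)$, and Theorem 1 applies.

For part 2, let $p$ vanish at the leaders, and take $q=p-[\pi]$ as in (13). Since $Jq$ has mean zero on a cube,
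$$|Jq(x)|\le C\int_\Omega|\nabla Jq(y)|\,|x-y|^{1-d}\,dy$$
(Gilbarg and Trudinger, 2001, Lemma 7.16). Average over $x\in Q_\gamma$, and apply the Cauchy–Schwarz inequality and the Poincaré inequality on $Q_\gamma$. This gives $\|Jq\|^2_{Q_\gamma}\le C\Gamma\|\nabla Jq\|_\Omega^2$, where $\Gamma=\log N$ for $d=2$ and $\Gamma=1$ for $d=3$.

By (9) and (13), $\max_i|q_i|^2\le C\Gamma\,p^\top L^\star p$. At the leaders $\pi(\tilde p_i)=-q_i$, so their separation gives $\sup_\Omega|\pi|\le C\max_i|q_i|$. Hence $|p|^2\le Cn\Gamma\,p^\top L^\star p$. $\square$

## 6. Conclusion

For symmetric short-range weights and agents that fill a cube with comparable occupancies, the maneuver family alone fixes the optimal order of the condition number as $N^2$, $N^3$ or $N^4$. A local rule attains this order while agents join and leave within the occupancy bounds. In the plane and in space, a family is slower in order than consensus exactly when it contains a stretch along one direction or a simple shear, in the sense of a rank-one matrix. The constants have not been optimized. Non-symmetric weights and regions that change over time are left for future work.
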